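\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[utf8]{inputenc}

\newcommand{\defeq}{\overset{\text{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{thm}{Theorem}
\newtheorem{propn}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Arbitrarily Sparse and Late Feedback Increases the Capacity of FIFO Queues Whose Service Is Not Shifted Memoryless}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sahasranand and Tchamkerten showed that instantaneous feedback of all departure times increases the capacity of first-in-first-out queues with bounded, nonconstant service times. Their result does not say whether a weaker form of feedback is of any use, and it does not cover unbounded service times.

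We consider feedback in which only one packet in $q$ is acknowledged, $\Delta$ time units after it enters service. The service time is assumed to have finite mean, and either to be a positive integer (discrete time) or to have a density with finite differential entropy (continuous time). We prove that, for all finite $q$ and $\Delta$, this feedback strictly increases capacity unless the service time is constant, shifted geometric, or shifted exponential. The increase holds overall and at every output rate below the service rate. In the exceptional cases even full feedback is useless.
\end{abstract}

\section{Introduction}
In the timing channel of Anantharam and Verd\'u~\cite{AV}, a transmitter chooses when to inject identical packets into a single-server first-in-first-out (FIFO) queue, and a receiver sees when they leave. The noise consists of independent service times, distributed as a variable $S$ of mean $1/\mu$. If every departure is reported to the transmitter at once (full feedback), the transmitter controls the idle time $W$ that precedes each service. The capacity at output rate $\lambda<\mu$ is then
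\begin{equation}
C_{\mathrm F}(\lambda)=\lambda\sup_{W\ge0:\ \E[W]\le\frac1\lambda-\frac1\mu}\big[H(W+S)-H(S)\big],
\label{eq:CF}
\end{equation}
with $W$ independent of $S$. The capacity $C(\lambda)$ without feedback equals~\eqref{eq:CF} for exponential service~\cite{AV} and, in discrete time, for geometric service~\cite{BA}. No single-letter formula for it is known in general. Anantharam and Verd\'u hypothesized that feedback is useless only for memoryless service.

Aptel and Tchamkerten~\cite{AT} found the first service times for which feedback helps. Their tool was weak feedback, which reports the instant at which each packet enters service. Sahasranand and Tchamkerten~\cite{ST} went from examples to a class of distributions. Their main theorems give
\begin{equation}
C\le C_{\mathrm{WF}}<C_{\mathrm F}
\label{eq:ST}
\end{equation}
for bounded nonconstant service times, under mild conditions on the density in continuous time. Here $C$, $C_{\mathrm{WF}}$ and $C_{\mathrm F}$ are the capacities with no feedback, weak feedback and full feedback. In both works the gain is found in the second inequality of~\eqref{eq:ST}, so it comes from immediate knowledge of the latest departure. Neither decides whether the first inequality is ever strict, or whether feedback helps for any unbounded service time.

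In this paper we show that far less feedback suffices, and that boundedness is not needed. Let $C_{q,\Delta}$ be the capacity when weak feedback is given for only one packet in $q$ and is delayed by $\Delta$ time units. Assume that $S$ has finite mean and entropy, with $S\ge1$ in discrete time and with a density in continuous time. We prove that
\begin{equation}
C<C_{q,\Delta}\le C_{\mathrm{WF}}\le C_{\mathrm F}\qquad\text{for all finite $q$ and $\Delta$},
\label{eq:main}
\end{equation}
and likewise at every output rate $0<\lambda<\mu$, unless $S$ is memoryless up to a shift. In that case all four capacities coincide.

We have a single-letter expression for neither $C$ nor $C_{q,\Delta}$, so we cannot compare two optimization problems as in~\cite{AT,ST}. Instead, we suppose that the two capacities agree, take a nearly optimal input, and ask how often it sends a long run of closely spaced packets. If such runs are too rare, a transmitter with feedback gains by inserting them. If they are too frequent, they often follow a spell of slow service, in which case they wait in the buffer and carry no information. A transmitter with feedback then gains by cancelling them. The two constraints are compatible only if the optimal interdeparture times are asymptotically independent with an exponentially tilted service law, for a whole interval of tilts. This forces the service time to be memoryless up to a shift.

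\subsection*{Related work}
Capacity bounds for bounded service times appear in~\cite{Sellke}. For the exponential server, a point-process derivation of capacity is given in~\cite{SV}, and Feng, Gong and Zhang~\cite{FGZ} recently showed that feedback does not increase capacity under a hard packet budget. Delayed feedback over finite-state channels is studied in~\cite{HSPK} through computable bounds for specific channels and delays. We know of no earlier work showing that delayed or intermittent feedback increases the capacity of a FIFO queue.

Several ingredients of our proof are borrowed. Writing mutual information as output entropy minus service entropy goes back to~\cite{AV}. The observation that a packet which would wait anyway may be held at the transmitter is used in~\cite{AV,AT,ST}. Mixing a rare input with a cost-free one is the device behind Verd\'u's capacity per unit cost~\cite{Verdu}. Testing an entropy maximizer against local modifications is in the spirit of Lanford and Ruelle~\cite{LR}.

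Section~\ref{s:model} recalls the model and the known facts that we use. The results are stated in Section~\ref{s:results} and proved in Section~\ref{s:proofs}. Section~\ref{s:conclusion} lists some open questions.

\subsubsection*{Notation}
Information is measured in nats. We write $(x)_+=\max\{x,0\}$, $Y_s^t=(Y_s,\dots,Y_t)$ and $Y^t=Y_1^t$. In discrete time, ``density'' means probability mass function. The symbol $H$ denotes entropy or differential entropy, $D(\cdot\|\cdot)$ relative entropy, and $h_b$ binary entropy. For an event $\cA$, $H(Y|\cA)$ is the entropy of the conditional law of $Y$ given $\cA$.

\section{System Model and Preliminaries}
\label{s:model}
The time axis is $\{0,1,2,\dots\}$ in the discrete setting and $[0,\infty)$ in the continuous setting. Packets arrive at an initially empty queue at times $0\le a_1\le a_2\le\cdots$. Packet $i$ enters service at time $b_i$ and departs at time $d_i$, where
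\[
b_i=\max\{a_i,d_{i-1}\},\qquad d_i=b_i+S_i,\qquad d_0=0,
\]
and the $S_i$ are independent copies of $S$. The idle times and interdeparture times are
\[
W_i\defeq b_i-d_{i-1},\qquad Y_i\defeq d_i-d_{i-1}=W_i+S_i .
\]
We write $f$ for the density of $S$ and $m=1/\mu$ for its mean.

\begin{defn}[Service times]
A service time is \emph{admissible} if it has finite mean and, in addition, $S\ge1$ in the discrete setting, or $S$ has a density with finite differential entropy in the continuous setting. It is \emph{memoryless up to a shift} if it is constant, or if its density is proportional to $e^{-cs}\mathbf 1\{s\ge s_0\}$ on the time axis for some $c>0$ and $s_0\ge0$.
\end{defn}
An admissible $S$ is almost surely positive and has finite entropy. Service times are admissible unless stated otherwise.

\begin{defn}[Timing codes and capacity]
An $(n,M_n,T_n,\epsilon_n)$-code assigns $n$ arrival times to each of $M_n$ equally likely messages, satisfies $\E[d_n]\le T_n$, and has a decoder that recovers the message from $d^n$ with error probability at most $\epsilon_n$. The capacity $C$ is the supremum of $\liminf_n(\ln M_n)/T_n$ over code sequences with $\epsilon_n\to0$. The capacity $C(\lambda)$ at output rate $\lambda$ is defined in the same way with $T_n=n/\lambda$.
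\end{defn}

With full feedback, $a_i$ may also depend on $d^{i-1}$. With weak feedback~\cite{AT}, it may depend on $b^{i-1}$. With the generalized feedback of~\cite{ST}, it may depend on $b_j$ and $\min\{d_j,b_j+\tau\}$ for $j<i$, where $\tau\in[0,\infty]$ is fixed. The corresponding capacities are denoted by $C_{\mathrm F}$, $C_{\mathrm{WF}}$ and $C_{\mathrm F}^\tau$.

\begin{propn}[\cite{AV,BA,AT,ST}]
\label{p:known}
Let $0<\lambda<\mu$.
\begin{enumerate}
\item[i.] Formula~\eqref{eq:CF} holds. Moreover, $C=\sup_{0<\lambda<\mu}C(\lambda)$ and $C_{\mathrm F}=\sup_{0<\lambda<\mu}C_{\mathrm F}(\lambda)$.
\item[ii.] If $S$ is exponential, or geometric on $\{1,2,\dots\}$ in discrete time, then $C(\lambda)=C_{\mathrm F}(\lambda)$.
\item[iii.] We have $C\le C_{\mathrm{WF}}\le C_{\mathrm F}^\tau\le C_{\mathrm F}$, and likewise at output rate $\lambda$.
\end{enumerate}
Parts i and iii also hold for discrete service times that may equal zero.
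\end{propn}

We use two further classical facts. First, $D(P\|Q)$ is jointly lower semicontinuous under weak convergence~\cite{Posner}. Second, let
\[
\Lambda(\theta)\defeq\ln\E\big[e^{\theta(S-m)}\big],\qquad \Lambda^*(u)\defeq\sup_{\theta\in\mathbb R}\{\theta u-\Lambda(\theta)\},
\]
both with values in $[0,\infty]$. Cram\'er's theorem~\cite[Corollary 2.2.19]{DZ} gives, for $u\ge0$,
\begin{equation}
\lim_{N\to\infty}\frac1N\ln\Pb\big[S_1+\dots+S_N\ge N(m+u)\big]=-\Lambda^*(u).
\label{eq:cramer}
\end{equation}
No exponential moment is required. Since $\Lambda$ is convex and lower semicontinuous, we also have $\Lambda(\theta)=\sup_{u\in\mathbb R}\{\theta u-\Lambda^*(u)\}$.

\section{Results}
\label{s:results}
Let $q\ge1$ be an integer and let $0\le\Delta<\infty$. Under \emph{$(q,\Delta)$-feedback}, packets $1,q+1,2q+1,\dots$ are acknowledged, and the acknowledgement of packet $j$ reveals $b_j$ at time $b_j+\Delta$. Whether $a_i\le x$ must be decided from the message and from the acknowledgements of packets $j<i$ received up to time $x$. The resulting capacities are $C_{q,\Delta}$ and $C_{q,\Delta}(\lambda)$. Every such code is a weak feedback code, so $C\le C_{q,\Delta}\le C_{\mathrm{WF}}$, and likewise at each output rate.

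A code for a given delay is also a code for any smaller delay. To show that feedback helps we may therefore increase $\Delta$. In Propositions~\ref{p:bounds} and~\ref{p:key} and in the proofs, $\Delta$ is a positive point of the time axis with
\begin{equation}
\Pb[S_1+\dots+S_q>\Delta]\le\tfrac12 .
\label{eq:Delta}
\end{equation}

\begin{defn}[Policies]
A \emph{policy} $\pi$ of length $n$, where $n$ is a multiple of $q$, is a $(q,\Delta)$-feedback encoder for $n$ packets in which the message is replaced by an arbitrary random variable $U$, the \emph{seed}, independent of the service times. We require $\E[d_n]<\infty$. The policy is
\begin{itemize}
\item \emph{open-loop up to $k$} if $a_1,\dots,a_k$ are functions of $U$, and \emph{open-loop} if this holds for $k=n$;
\item \emph{anchored} if $a_1=0$ and no packet is sent during $(0,\Delta)$.
\end{itemize}
\end{defn}
Anchored policies are useful because they can be concatenated without interfering with one another. For a policy $\pi$ of length $n$, let $P_\pi$ be the law of $Y^n$, and put
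\[
R_\pi\defeq\frac1nH(Y^n)-H(S),\qquad w_\pi\defeq\frac1n\sum_{i=1}^n\E[W_i].
\]
These are the information and the idle time per packet. Given a price $\beta>0$ for idle time, the \emph{value} of $\pi$ is
\[
J(\pi)\defeq n(R_\pi-\beta w_\pi).
\]
Let $\Phi_\beta(n)$, $\Psi^\circ_\beta(n)$ and $\Psi_\beta(n)$ be the suprema of the value over open-loop, anchored, and all policies of length $n$, respectively. They are zero for $n=0$. Define
\[
\kappa_0(\beta)\defeq\inf_{n>0}\frac{\Phi_\beta(n)}n,\qquad \kappa(\beta)\defeq\sup_{n>0}\frac{\Psi^\circ_\beta(n)}n,
\]
and, for $w>0$,
\[
r_0(w)\defeq\inf_{\beta>0}\{\kappa_0(\beta)+\beta w\},\qquad r(w)\defeq\sup\{R_\pi:\ \pi\text{ anchored},\ w_\pi<w\}.
\]

\begin{propn}
\label{p:bounds}
Let $0<\lambda<\mu$ and $w=1/\lambda-1/\mu$. Then
\[
C(\lambda)\le\lambda r_0(w)\qquad\text{and}\qquad C_{q,\Delta}(\lambda)\ge\lambda r(w).
\]
Moreover, $r(w)=\kappa(\beta)+\beta w$ for some $\beta>0$.
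\end{propn}

Hence, if feedback is useless at some output rate, then $\kappa(\beta)\le\kappa_0(\beta)$ for some $\beta$. The next proposition is the main step. It turns this inequality into a constraint on every anchored policy.

\begin{propn}
\label{p:key}
Suppose that $\kappa(\beta)\le\kappa_0(\beta)$ for some $\beta>0$. Let $\sigma$ be an anchored policy, let $\beta'\ge\beta$, and let $\alpha,u\ge0$ satisfy $\alpha u\le w_\sigma$ and $\Lambda^*(u)<\infty$. Then
\begin{equation}
R_\sigma-\beta w_\sigma\le\alpha\big[\kappa(\beta)+\Lambda^*(u)\big]+\kappa_0(\beta')+(\beta'-\beta)(w_\sigma-\alpha u).
\label{eq:key}
\end{equation}
\end{propn}

Only service times that are memoryless up to a shift can meet all these constraints. This gives our main result.

\begin{thm}
\label{t:main}
Let $S$ be an admissible service time, in discrete or continuous time.
\begin{enumerate}
\item[i.] If $S$ is not memoryless up to a shift, then for every integer $q\ge1$, every $0\le\Delta<\infty$ and every $0<\lambda<\mu$,
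\[
C(\lambda)<C_{q,\Delta}(\lambda)\qquad\text{and}\qquad C<C_{q,\Delta}.
\]
\item[ii.] If $S$ is memoryless up to a shift, then $C(\lambda)=C_{\mathrm F}(\lambda)$ for every $0<\lambda<\mu$, and $C=C_{\mathrm F}$.
\end{enumerate}
\end{thm}

For the forms of feedback studied in~\cite{AT,ST}, the restriction $S\ge1$ can be dropped.

\begin{cor}
\label{c:weak}
Let $S$ be admissible or, in discrete time, any nonnegative integer variable with finite mean. If $S$ is not memoryless up to a shift, then for every $\tau\in[0,\infty]$,
\[
C<C_{\mathrm{WF}}\le C^\tau_{\mathrm F}\le C_{\mathrm F},
\]
and likewise at every output rate $0<\lambda<\mu$. This applies in particular when $S$ is bounded and nonconstant.
\end{cor}

Thus the first inequality in~\eqref{eq:ST} is strict, and the conclusion $C<C_{\mathrm F}$ of~\cite{ST} extends to unbounded service times. We do not use the second inequality in~\eqref{eq:ST}, and we make no claim about its strictness.

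Theorem~\ref{t:main} also covers sparse and late reports of departures. If $d_q,d_{2q},\dots$ are revealed with delay $\Delta$, then for each multiple $j$ of $q$ the transmitter knows $b_{j+1}=\max\{a_{j+1},d_j\}$ by time $b_{j+1}+\Delta$.

In discrete time, the increments of the acknowledged times have average mean at most $q/\lambda$. Their entropy is therefore at most $(1+\ln(1+q/\lambda))/q$ nats per packet. So in case i of the theorem, feedback of arbitrarily small entropy rate increases capacity.

\section{Proofs}
\label{s:proofs}
We begin with some properties of policies and the proof of Proposition~\ref{p:bounds}. Two lemmas on abandoning and restarting a transmission then lead to Proposition~\ref{p:key}, from which we deduce Theorem~\ref{t:main} and Corollary~\ref{c:weak}. Throughout, a packet sequence is cut only at multiples of $q$. We omit $\beta$ from the notation when it is clear.

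\subsection{Basic properties of policies}
Fix a policy of length $n$ and let $0\le s\le t\le n$. For each value of $(U,S^s)$, the map from $S_{s+1}^t$ to $Y_{s+1}^t$ shifts each coordinate by a function of the preceding ones. Hence, for each such value,
\begin{equation}
H(Y_{s+1}^t|U,S^s)=(t-s)H(S).
\label{eq:noise}
\end{equation}
In particular, $nR_\pi=I(U;Y^n)\ge0$. Since $W_i$ is independent of $S_i$ and $H(Y^n)\le\sum_iH(Y_i)$,
\begin{equation}
\Psi_\beta(n)\le nK_\beta,\qquad K_\beta\defeq\sup_{W\ge0,\ \E[W]<\infty}\big\{H(W+S)-H(S)-\beta\E[W]\big\},
\label{eq:K}
\end{equation}
where $W$ is independent of $S$. The constant $K_\beta$ is finite because the largest entropy for a given mean grows logarithmically with the mean.

For an event $\cA$ of positive probability, define
\[
J_{s,t}(\cA)\defeq H(Y_{s+1}^t|\cA)-(t-s)H(S)-\beta\,\E[W_{s+1}+\dots+W_t\,|\,\cA],
\]
and $J(\cA)\defeq J_{0,n}(\cA)$. We write $J_{s,t}$ when there is no conditioning. Terms that belong to null events are omitted. We use four rules.

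\emph{Partitioning.} If $\{\cA_\nu\}$ is a finite partition with probabilities $p_\nu$, then
\begin{equation}
\sum_\nu p_\nu J(\cA_\nu)\le J(\pi)\le\sum_\nu p_\nu J(\cA_\nu)-\sum_\nu p_\nu\ln p_\nu .
\label{eq:part}
\end{equation}
This says that the mutual information between $\nu$ and $Y^n$ lies between zero and the entropy of $\nu$. The same holds for $J_{s,t}$, and conditionally on an event. Together with~\eqref{eq:noise} and the finiteness of the means, it shows that all these values are finite.

\emph{Mixing.} Suppose that a coin selects $\pi'$ with probability $\eta$ and $\pi$ otherwise. The value of this mixture is $(1-\eta)J(\pi)+\eta J(\pi')$ plus the mutual information between the coin and $Y^n$. It is therefore at least
\begin{equation}
J(\pi)+\eta\Big[J(\pi')-J(\pi)+D\big(P_{\pi'}\,\big\|\,\eta P_{\pi'}+(1-\eta)P_\pi\big)\Big].
\label{eq:mix}
\end{equation}

\emph{Cutting.} Subadditivity of entropy gives $J_{s,t}(\cA)\le J_{s,k}(\cA)+J_{k,t}(\cA)$ for $s\le k\le t$. If $\cA$ is determined by $(U,S^s)$, then
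\begin{equation}
J_{s,t}(\cA)\le\Psi(t-s),\qquad\text{and}\qquad J_{s,t}(\cA)\le\Phi(t-s)\ \text{ if $\pi$ is open-loop up to $t$}.
\label{eq:cut}
\end{equation}
To see this, take $(U,S^s)$ conditioned on $\cA$ as a new seed, and use the arrival times $(a_i-d_s)_+$, $s<i\le t$. The new seed is independent of $S_{s+1}^t$, and it determines $d_s$ and all acknowledgements of the first $s$ packets. This defines a policy of length $t-s$ with value $J_{s,t}(\cA)$, which is open-loop in the second case. In particular $\Phi$ and $\Psi$ are subadditive, and $\Phi_\beta(n)/n\to\kappa_0(\beta)$.

\emph{Launching.} Suppose that $t$ packets have been sent, and let $x\ge a_t$ be the current time, determined by $(U,S^t)$. We \emph{launch} an anchored policy at time $x$, with a fresh seed, as follows. The packets that it would send at time $0$ are sent at time $x$. Its other arrival times are shifted by $b_{t+1}$. This is causal, because these times are at least $\Delta$ and $b_{t+1}$ is known at time $b_{t+1}+\Delta$. Given $(U,S^t)$, the new idle and interdeparture times are distributed as under the anchored policy, except that the first of each is increased by the constant $(x-d_t)_+$.

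Launching at $x=a_t$ (with $a_0=0$) is called \emph{appending}. The outputs of an appended policy are independent of the earlier ones, and the values add. Appending one anchored policy to another gives an anchored policy. Hence $\Psi^\circ$ is superadditive, and $\Psi^\circ_\beta(n)/n\to\kappa(\beta)$.

A \emph{burst} is the policy that sends all its packets at time $0$. It is anchored and open-loop, and has output law $f^{\otimes n}$ and value zero. Thus $\kappa_0\ge0$ and $\kappa\ge0$.

\begin{lemma}
\label{l:cont}
The following statements hold.
\begin{enumerate}
\item[i.] Let $V_1,V_2,\dots$ be nonnegative variables on the time axis, independent of $S$, with bounded means. If $V_l+S$ converges in distribution to $Y$, then $H(V_l+S)\to H(Y)$, and $H(Y)$ is finite.
\item[ii.] We have $\kappa_0(\beta)\to0$ as $\beta\to\infty$.
\item[iii.] Let $\sigma_l$ be policies of lengths $n_l$ with $w_{\sigma_l}$ bounded, and let $g$ be a density such that $D(P_{\sigma_l}\|g^{\otimes n_l})/n_l\to0$. Then $H(g)$ is finite and $R_{\sigma_l}\to H(g)-H(S)$.
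\end{enumerate}
\end{lemma}
\begin{IEEEproof}
i. By tightness, it suffices to treat subsequences along which $V_l$ converges in distribution to some $V$, necessarily of finite mean. Then $Y$ has the law of $V+S$, with $V$ independent of $S$, so $H(Y)$ is finite. Lower semicontinuity of $I(V_l;V_l+S)=H(V_l+S)-H(S)$ gives $\liminf_l H(V_l+S)\ge H(Y)$.

For the other direction, let $Q_\xi$ be the law on the time axis with density proportional to $e^{-\xi x}$. For any $X$ of finite mean, $H(X)-\xi\E[X]$ equals a constant minus $D(P_X\|Q_\xi)$. Lower semicontinuity gives
\[
\limsup_lH(V_l+S)\le H(Y)+\xi\sup_l\E[V_l+S].
\]
Now let $\xi\downarrow0$.

ii. By~\eqref{eq:K} it suffices to show that $K_\beta\to0$. Otherwise there are $\beta_l\to\infty$ and $V_l$ with $H(V_l+S)-H(S)-\beta_l\E[V_l]\ge\delta>0$. Then $(\beta_l-1)\E[V_l]\le K_1$, so $\E[V_l]\to0$. Part i gives $H(V_l+S)\to H(S)$, a contradiction.

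iii. Let $\bar P_l$ be the average of the one-dimensional marginals of $P_{\sigma_l}$. It is the law of $V_l+S$ for some $V_l$ of mean $w_{\sigma_l}$ independent of $S$. We have
\[
\frac1{n_l}D(P_{\sigma_l}\|g^{\otimes n_l})=\Big[H(\bar P_l)-\frac1{n_l}H(P_{\sigma_l})\Big]+D(\bar P_l\|g).
\]
Both terms on the right are nonnegative, so both tend to zero. By Pinsker's inequality $\bar P_l$ converges to $g$, and part i applies.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{p:bounds}}
An $(n,M_n,n/\lambda,\epsilon_n)$-code without feedback has expected total idle time at most $nw$. Send fewer than $q$ extra packets together with the last one, so that the length $n'$ is a multiple of $q$. This adds no idle time, and Fano's inequality gives
\[
(1-\epsilon_n)\ln M_n-\ln2\le I(U;Y^{n'})\le\Phi_\beta(n')+\beta nw .
\]
Dividing by $n$, letting $n\to\infty$ and minimizing over $\beta$ yields $C(\lambda)\le\lambda r_0(w)$.

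Let $\sigma$ be an anchored policy of length $n$ with $w_\sigma<w$. Appending $\sigma$ repeatedly creates a memoryless channel from seeds to blocks $Y^n$. Assign to a seed the cost $\E[\sum_iW_i|U]$. Under the seed distribution of $\sigma$, the mutual information is $nR_\sigma$ and the mean cost is less than $nw$. By the coding theorem for memoryless channels with an input constraint~\cite[Section 7.3]{Gallager}, $R_\sigma$ nats per packet are achievable with expected idle time at most $w$ per packet. Other code lengths are reached by padding as above. Hence $C_{q,\Delta}(\lambda)\ge\lambda r(w)$.

The function $r$ is nondecreasing, finite by~\eqref{eq:K}, and concave by time sharing through appending. It is also unbounded. Indeed, send one packet at time $0$ and $2q-1$ packets at a time $X$ uniform on $\Delta+\{0,l,\dots,(l-1)l\}$. Since $0\le d_2-X\le S_1+S_2$, the receiver can recover $X$ with error probability tending to zero as $l\to\infty$, so $I(X;Y^{2q})\to\infty$. Therefore $r$ has a supergradient $\beta>0$ at $w$, and
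\[
r(w)-\beta w=\sup_{w'>0}\{r(w')-\beta w'\}=\sup_{\sigma\text{ anchored}}\{R_\sigma-\beta w_\sigma\}=\kappa(\beta).
\]
This proves the proposition. \hfill$\square$

\subsection{Abandoning and restarting a transmission}
To act on an acknowledgement, the transmitter must hold back later packets until it arrives. This is harmless if enough packets have been released to occupy the server in the meantime. Let $\ell_n$ be the least positive multiple of $q$ such that
\[
\Pb[S_1+\dots+S_{\ell_n}<\Delta]\le n^{-3}.
\]
For every $\xi>0$ we have $\Pb[S_1+\dots+S_\ell<\Delta]\le e^{\xi\Delta}\,\E[e^{-\xi S}]^\ell$. Since $S>0$, we also have $\E[e^{-\xi S}]\to0$ as $\xi\to\infty$. Hence the nondecreasing sequence $\ell_n$ satisfies
\begin{equation}
\ell_n=o(\ln n).
\label{eq:ell}
\end{equation}
In the next two lemmas, implied constants depend only on the law of $S$ and on $q$, $\Delta$ and $\beta$.

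\begin{lemma}
\label{l:switch}
Let $\pi$ be a policy of length $n$, let $j$ be a multiple of $q$, and suppose that $t\defeq j+\ell_n+q\le n$. Let $\cE$ be an event of probability $\rho$ determined by $U$ and $b_{j+1}$. Then there is a policy $\tilde\pi$ of length $n$, with the same first $t$ arrivals as $\pi$ and anchored if $\pi$ is, such that
\[
J(\tilde\pi)\ge(1-\rho)J(\cE^c)+\rho\big[J_{0,t}(\cE)+\Psi^\circ(n-t)-\beta\Delta-1\big]-O(n^{-2}).
\]
The conditional values on the right are those of $\pi$.
\end{lemma}
\begin{IEEEproof}
Write $\ell=\ell_n$ and $z=b_{j+1}+\Delta$. At time $z$ the transmitter knows whether $\cE$ has occurred. Split $\cE^c$ into
\[
\cA=\cE^c\cap\{b_{j+\ell+1}\ge z\},\qquad \cB=\cE^c\cap\{b_{j+\ell+1}<z\}.
\]
All three events are determined by $(U,S^t)$. Since $b_{j+\ell+1}-b_{j+1}\ge S_{j+1}+\dots+S_{j+\ell}$, we have $\Pb[\cB]\le n^{-3}$.

The policy $\tilde\pi$ sends the first $t$ packets as $\pi$ does, and no other packet before time $z$. It continues as follows.
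\begin{itemize}
\item On $\cE$, at time $\max\{a_t,z\}$, it launches an anchored policy of length $n-t$ and value at least $\Psi^\circ(n-t)-1$.
\item On $\cE^c$, it sends each further packet at the later of $z$ and the time prescribed by $\pi$. However, if the acknowledgement of packet $j+\ell+1$ reveals that $\cB$ has occurred, all packets not yet sent are sent at time $\max\{a_t,b_{j+\ell+1}+\Delta\}$.
\end{itemize}
This policy is causal. It is anchored if $\pi$ is, because $z\ge\Delta$. Denote its conditional values by $\tilde J$.

On $\cA$ we have $d_t\ge z$, so postponing arrivals until $z$ changes no $b_i$. Thus $\tilde J(\cA)=J(\cA)$. On the other two events, use the chain rule and condition the last $n-t$ outputs on $(U,S^t)$, which can only lower their entropy. The launch on $\cE$ and the final batch on $\cB$ both occur by time $d_t+\Delta$. The launching rule and~\eqref{eq:noise} therefore give
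\[
\tilde J(\cE)\ge J_{0,t}(\cE)+\Psi^\circ(n-t)-1-\beta\Delta,\qquad \tilde J(\cB)\ge J_{0,t}(\cB)-\beta\Delta .
\]
By~\eqref{eq:cut} and~\eqref{eq:K}, $J(\cB)\le J_{0,t}(\cB)+nK_\beta$. Applying~\eqref{eq:part} conditionally on $\cE^c$, and using the concavity of $h_b$, we get
\begin{align*}
(1-\rho)J(\cE^c)&\le\Pb[\cA]J(\cA)+\Pb[\cB]J(\cB)+h_b(\Pb[\cB])\\
&\le\Pb[\cA]\tilde J(\cA)+\Pb[\cB]\tilde J(\cB)+O(n^{-2}).
\end{align*}
The first inequality in~\eqref{eq:part}, applied to $\tilde\pi$, completes the proof.
\end{IEEEproof}

The next lemma shows that little is lost by restricting to anchored policies.

\begin{lemma}
\label{l:restart}
Let $B_n\defeq\max_{k\le n}\{\Psi(k)-\Psi^\circ(k)\}$. Then $B_n=o(\ln n)$, and for all $k\le n$,
\begin{equation}
k\kappa-B_n\le\Psi^\circ(k)\le k\kappa\le\Psi(k)\le k\kappa+B_n .
\label{eq:linear}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $t=\ell_n+2q$. By~\eqref{eq:ell}, $t\le n$ for all but finitely many $n$. Fix such an $n$, and a policy $\sigma$ of length $n-q$ with $J(\sigma)\ge\Psi(n-q)-1$.

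Define an anchored policy $\pi$ of length $n$ as follows. It sends $q$ packets at time $0$ and then runs $\sigma$ on the remaining packets, with the time origin of $\sigma$ placed at $\Delta$. The time $a_{q+1}\ge\Delta$ is a function of the seed. Let
\[
\cE=\{b_{q+1}>a_{q+1}\}=\{d_q>a_{q+1}\}.
\]
By~\eqref{eq:Delta}, $\rho\defeq\Pb[\cE]\le1/2$. On $\cE$, the acknowledgement expected at time $a_{q+1}+\Delta$ does not come, and $\pi$ sends all its remaining packets at that time. We claim that
\begin{equation}
(1-\rho)J(\cE^c)+\rho J_{0,t}(\cE)\ge(1-\rho)\Psi(n-q)-1-2\ln2-\beta\Delta .
\label{eq:claim}
\end{equation}

Expand both entropies on the left by the chain rule, starting with $Y^q=S^q$. The first $q$ packets have no idle time and contribute $H(S^q|\mathbf 1_{\cE})-qH(S)\ge-\ln2$. For the other packets, fix the value of $S^q$. Then $\cE$ becomes an event of the seed alone, of probability $p$, say.

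On $\cE$, all packets arrive by time $d_q+\Delta$. By~\eqref{eq:noise}, packets $q+1,\dots,t$ have conditional value at least $-\beta\Delta$. On $\cE^c$, the idle and interdeparture times of packets $q+1,\dots,n$ are those of $\sigma$, except that the first of each is shifted by the constant $\Delta-d_q\le\Delta$. Their conditional value is thus at least $J^\sigma(\cE^c)-\beta\Delta$, where $J^\sigma$ refers to $\sigma$. Applying~\eqref{eq:part} and~\eqref{eq:cut} to $\sigma$ gives
\[
(1-p)J^\sigma(\cE^c)\ge J(\sigma)-p\Psi(n-q)-\ln2\ge(1-p)\Psi(n-q)-1-\ln2 .
\]
Averaging over $S^q$ proves~\eqref{eq:claim}.

Lemma~\ref{l:switch} with $j=q$ now yields
\[
\Psi^\circ(n)\ge(1-\rho)\Psi(n-q)+\rho\Psi^\circ(n-t)-O(1).
\]
By subadditivity and~\eqref{eq:K}, $\Psi(n)\le(1-\rho)\Psi(n-q)+\rho\Psi(n-t)+tK_\beta$. Subtracting, we obtain $\Psi(n)-\Psi^\circ(n)\le B_n/2+O(\ell_n)$. Since $B_n$ and $\ell_n$ are nondecreasing, it follows that $B_n\le B_n/2+O(\ell_n)$. Hence $B_n=o(\ln n)$.

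In particular $\Psi(n)/n\to\kappa$, and subadditivity gives $\Psi(k)\ge k\kappa$. Since $\Psi^\circ(k)\le k\kappa$ by definition,~\eqref{eq:linear} follows.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{p:key}}
Write $R=R_\sigma$, $w=w_\sigma$ and $\kappa=\kappa(\beta)$, and suppose that~\eqref{eq:key} fails. For $\delta>0$ put
\begin{align*}
\gamma&=(1+\alpha)\kappa-(R-\beta w)+\delta,\\
\gamma_1&=\gamma+\alpha\Lambda^*(u)+\delta,\\
\gamma_2&=\kappa-\kappa_0(\beta')-(\beta'-\beta)(w-\alpha u+\delta).
\end{align*}
Since $R-\beta w\le\kappa$ and~\eqref{eq:key} fails, we can fix $\delta$ so small that
\[
0<\gamma<\gamma_1<\gamma_2\le\kappa .
\]
Let $N\to\infty$ through multiples of the length of $\sigma$, and set
\[
N'=q\lceil\alpha N/q\rceil,\qquad L=N'+N,\qquad n=L\lceil e^{\kappa N}\rceil .
\]
Then $\ln n=O(N)$, so both $\ell_n$ and $B_n$ are $o(N)$.

\emph{Step 1: a window in which feedback is almost worthless.}
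Let $v_k$ be the supremum of the value over policies of length $n$ that are open-loop up to $k$. It is nonincreasing in $k$. By the hypothesis and~\eqref{eq:linear},
\[
v_0-v_n=\Psi(n)-\Phi(n)\le n\kappa+B_n-n\kappa_0(\beta)\le B_n .
\]
Hence $v_k-v_{k+L}\le B_ne^{-\kappa N}$ for some $k\in\{0,L,\dots,n-L\}$. Choose a policy $\pi$ that is open-loop up to $k+L$ and has $J(\pi)\ge v_{k+L}-e^{-\kappa N}$. Since $\gamma_1<\kappa$,
\begin{equation}
v_k-J(\pi)=o(e^{-\gamma_1N}).
\label{eq:slack}
\end{equation}
We will contradict~\eqref{eq:slack} by modifying $\pi$ after packet $k$. Put $j=k+N'$, so that $k+L=j+N$.

\emph{Step 2: fast runs are not too rare.}
Consider the output event
\[
\cT=\big\{d_{j+i}-d_k\le(N'+i)m+(w+\delta)N\ \text{ for }1\le i\le N\big\}.
\]
We claim that $P_\pi(\cT)>\eta\defeq e^{-\gamma N}$ for all large $N$.

Let $\pi'$ follow $\pi$ for $k$ packets and then append, in order, a burst of $N'$ packets, independent copies of $\sigma$ totalling $N$ packets, and an anchored policy of length $n-k-L$ with value at least $\Psi^\circ(n-k-L)-1$. By~\eqref{eq:cut} and~\eqref{eq:linear},
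\begin{align*}
J(\pi')&\ge J_{0,k}+N(R-\beta w)+(n-k-L)\kappa-B_n-1,\\
J(\pi)&\le J_{0,k}+(n-k)\kappa+B_n .
\end{align*}
Thus $J(\pi')-J(\pi)\ge-(\gamma-\delta)N-o(N)$.

Under $\pi'$, the total idle time of packets $k+1,\dots,k+L$, divided by $N$, tends to $w$ in probability. By the strong law of large numbers, $\max_{i\le L}|S_{k+1}+\dots+S_{k+i}-im|/N$ tends to zero in probability. Hence $P_{\pi'}(\cT)\to1$.

If $P_\pi(\cT)\le\eta$, then $\eta P_{\pi'}+(1-\eta)P_\pi$ gives $\cT$ probability at most $2\eta$. By data processing,
\[
D\big(P_{\pi'}\,\big\|\,\eta P_{\pi'}+(1-\eta)P_\pi\big)\ge P_{\pi'}(\cT)\ln\frac1{2\eta}-\ln2=\gamma N-o(N).
\]
By~\eqref{eq:mix}, the mixture of $\pi$ and $\pi'$ then has value at least $J(\pi)+e^{-\gamma N}(\delta N-o(N))$. It is open-loop up to $k$, so this contradicts~\eqref{eq:slack} for large $N$. The claim follows.

\emph{Step 3: a fast run may follow slow service.}
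From now on, probabilities refer to $\pi$. Since $a_i\le d_i$, the event $\cT$ is contained in
\[
\cF=\big\{a_{j+i}-d_k\le(N'+i)m+(w+\delta)N\ \text{ for }1\le i\le N\big\}.
\]
Because $\pi$ is open-loop up to $j+N$, the event $\cF$ is determined by $(U,S^k)$. It is therefore independent of
\[
\cG=\{S_{k+1}+\dots+S_j\ge N'(m+u)\},
\]
which is the sure event when $\alpha=0$. On $\cG$ we have $b_{j+1}\ge d_k+N'm+\alpha uN$. So $\cF\cap\cG$ is contained in
\[
\cE=\big\{a_{j+i}-b_{j+1}\le im+(w-\alpha u+\delta)N\ \text{ for }1\le i\le N\big\}.
\]
By Step 2 and~\eqref{eq:cramer}, for all large $N$,
\begin{equation}
\rho\defeq\Pb[\cE]\ge\Pb[\cF]\,\Pb[\cG]\ge e^{-\gamma_1N}.
\label{eq:rho}
\end{equation}

\emph{Step 4: it pays to cancel such a run.}
The event $\cE$ is determined by $U$ and $b_{j+1}$, hence by $(U,S^j)$, and it is independent of $S_{j+1},S_{j+2},\dots$. Unrolling the queue recursion gives
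\[
\sum_{i=2}^NW_{j+i}=\max_{1\le i\le N}\big(a_{j+i}-b_{j+1}-S_{j+1}-\dots-S_{j+i-1}\big)_+ .
\]
On $\cE$ this is at most
\[
(w-\alpha u+\delta)N+m+\max_{i\le N}|S_{j+1}+\dots+S_{j+i}-im| .
\]
The last term has mean $o(N)$, by the strong law and the uniform integrability of $(S_1+\dots+S_N)/N$.

Let $t=j+\ell_n+q$. Then $t-j=o(N)$, and $t\le j+N$ for large $N$. Apply the open-loop bound in~\eqref{eq:cut} at price $\beta'$, and then change the price back to $\beta$:
\begin{align*}
J_{t,j+N}(\cE)&\le\Phi_{\beta'}(j+N-t)+(\beta'-\beta)\,\E\Big[\sum_{i=2}^NW_{j+i}\,\Big|\,\cE\Big]\\
&\le(\kappa-\gamma_2)N+o(N).
\end{align*}
By~\eqref{eq:cut} and~\eqref{eq:linear}, we also have $J_{j+N,n}(\cE)\le(n-j-N)\kappa+B_n$. Adding these bounds and using~\eqref{eq:linear} again gives
\[
J(\cE)\le J_{0,t}(\cE)+\Psi^\circ(n-t)-\gamma_2N+o(N).
\]
Let $\tilde\pi$ be the policy of Lemma~\ref{l:switch}. By~\eqref{eq:part}, $J(\pi)\le(1-\rho)J(\cE^c)+\rho J(\cE)+h_b(\rho)$. By~\eqref{eq:rho}, $h_b(\rho)\le\rho\ln(e/\rho)\le\rho(\gamma_1N+1)$. Therefore
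\[
J(\tilde\pi)-J(\pi)\ge\rho\big[(\gamma_2-\gamma_1)N-o(N)\big]-O(n^{-2})\ge e^{-\gamma_1N}
\]
for all large $N$. Since $\tilde\pi$ is open-loop up to $k$, this contradicts~\eqref{eq:slack}. \hfill$\square$

\subsection{Proof of Theorem~\ref{t:main}, part i}
Suppose that $S$ is nonconstant and that $r(w_0)\le r_0(w_0)$ for some $w_0>0$. We show that $S$ is then memoryless up to a shift. By Proposition~\ref{p:bounds}, there is $\beta_0>0$ with
\begin{equation}
\kappa(\beta_0)=r(w_0)-\beta_0w_0\le\kappa_0(\beta_0).
\label{eq:beta0}
\end{equation}

\emph{Step 1: feedback is useless at every higher price.}
Apply Proposition~\ref{p:key} at $\beta_0$ with $\alpha=u=0$. It gives $R_\sigma-\beta'w_\sigma\le\kappa_0(\beta')$ for every anchored $\sigma$ and every $\beta'\ge\beta_0$. Thus $\kappa(\beta)\le\kappa_0(\beta)$ for all $\beta\ge\beta_0$, and Proposition~\ref{p:key} applies at each such $\beta$.

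\emph{Step 2: a lower bound on $\kappa$.}
Let
\[
c\defeq\sup\{R_\sigma/w_\sigma:\ \sigma\text{ anchored},\ w_\sigma>0\}.
\]
Take $\beta\ge\beta_0$ and $u>0$ with $\Lambda^*(u)<\infty$. In~\eqref{eq:key}, choose $\alpha=w_\sigma/u$ and let $\beta'\to\infty$, so that $\kappa_0(\beta')\to0$ by Lemma~\ref{l:cont}.ii. Dividing by $\alpha$ and taking the supremum over $\sigma$ gives
\begin{equation}
(c-\beta)u-\Lambda^*(u)\le\kappa(\beta).
\label{eq:cu}
\end{equation}
By~\eqref{eq:cramer}, $\Lambda^*(u)\le-\ln\Pb[S\ge m+u]$. As $S$ is nonconstant, this is finite for some $u>0$, and so $c<\infty$. If $\beta\le c$, then~\eqref{eq:cu} holds trivially when $u\le0$ or $\Lambda^*(u)=\infty$. Taking the supremum over $u$ yields
\begin{equation}
\Lambda(c-\beta)\le\kappa(\beta)\qquad\text{whenever }\beta_0\le\beta\le c .
\label{eq:lower}
\end{equation}

\emph{Step 3: a divergence bound.}
If $w_\sigma=0$ then $R_\sigma=0$. Hence every anchored policy has nonpositive value at price $c$. Apply this to the mixture that uses an anchored policy $\sigma$ of length $n$ with probability $\eta$, and a burst otherwise. By~\eqref{eq:mix},
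\[
n(R_\sigma-cw_\sigma)+D\big(P_\sigma\,\big\|\,\eta P_\sigma+(1-\eta)f^{\otimes n}\big)\le0 .
\]
Letting $\eta\downarrow0$ and using lower semicontinuity, we obtain
\begin{equation}
\frac1nD(P_\sigma\|f^{\otimes n})\le cw_\sigma-R_\sigma\qquad\text{for every anchored }\sigma .
\label{eq:div}
\end{equation}

It follows that $\beta_0<c$. Otherwise $\kappa(\beta_0)=0$, and~\eqref{eq:beta0} gives $r(w_0)=\beta_0w_0\ge cw_0$. Take anchored policies with $w_\sigma<w_0$ and $R_\sigma\to r(w_0)$. For these the left side of~\eqref{eq:div} tends to zero, so $R_\sigma\to0$ by Lemma~\ref{l:cont}.iii. This contradicts $r(w_0)=\beta_0w_0>0$.

\emph{Step 4: the density is exponential where it is positive.}
Let $0<\theta<c-\beta_0$ and $\beta=c-\theta$. By~\eqref{eq:lower}, $\Lambda$ is finite on this open interval of $\theta$, and hence differentiable there. Define the tilted density
\[
f_\theta(s)=f(s)\,e^{\theta(s-m)-\Lambda(\theta)},
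\]
and write $\E_\theta$ for expectation when $S$ has this density. Then $\E_\theta[S-m]=\Lambda'(\theta)$. For an anchored $\sigma$ of length $n$ we have $\sum_i\E[Y_i-m]=nw_\sigma$, so~\eqref{eq:div} gives
\begin{equation}
R_\sigma-\beta w_\sigma\le\theta w_\sigma-\frac1nD(P_\sigma\|f^{\otimes n})=\Lambda(\theta)-\frac1nD(P_\sigma\|f_\theta^{\otimes n}).
\label{eq:upper}
\end{equation}
Together with~\eqref{eq:lower}, this shows that $\kappa(c-\theta)=\Lambda(\theta)$ for all $\theta\in(0,c-\beta_0)$.

Fix such a $\theta$, and choose anchored policies $\sigma_l$, of lengths $n_l$, with $R_{\sigma_l}-\beta w_{\sigma_l}\to\Lambda(\theta)$. For small $h$ of either sign, $R_{\sigma_l}-(\beta-h)w_{\sigma_l}\le\Lambda(\theta+h)$. Hence
\[
\limsup_l\,hw_{\sigma_l}\le\Lambda(\theta+h)-\Lambda(\theta),
\]
and therefore $w_{\sigma_l}\to\Lambda'(\theta)$. By~\eqref{eq:upper}, $D(P_{\sigma_l}\|f_\theta^{\otimes n_l})/n_l\to0$. Lemma~\ref{l:cont}.iii then shows that $H(f_\theta)$ is finite and that $R_{\sigma_l}\to H(f_\theta)-H(S)$. Consequently,
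\[
H(f_\theta)-H(S)-\beta\Lambda'(\theta)=\Lambda(\theta).
\]
Now $H(f_\theta)=\E_\theta[-\ln f(S)]-\theta\Lambda'(\theta)+\Lambda(\theta)$, and $\theta+\beta=c$. Substituting, we find
\[
\E\Big[e^{\theta S}\big(\ln f(S)+H(S)+c(S-m)\big)\Big]=0\qquad\text{for all }\theta\in(0,c-\beta_0).
\]
The expectation converges absolutely, because $f_\theta$ has finite mean and entropy. By uniqueness of the Laplace transform, $\ln f(S)+H(S)+c(S-m)=0$ almost surely. In other words, $f(s)$ is a constant multiple of $e^{-cs}$ for almost every $s$ with $f(s)>0$.

\emph{Step 5: the support has no gaps.}
Consider the anchored policy that sends one packet at time $0$ and $2q-1$ packets at time $X$, where $X-\Delta$ has density proportional to $e^{-x}$ on the time axis. By~\eqref{eq:div}, the law of
\[
Y_2=(X-S_1)_++S_2
\]
is absolutely continuous with respect to that of $S$. Since $Y_2$ is unbounded, so is $S$, and therefore $\Pb[S_1\ge\Delta]>0$. Given any value $S_1\ge\Delta$, the law of $(X-S_1)_+$ has a component with positive density at all positive times. Hence $Y_2$ has positive density at all times greater than $s_0\defeq\operatorname{ess\,inf}S$, and $f$ is positive at almost all of them. With Step 4, this shows that $f(s)$ is proportional to $e^{-cs}\mathbf 1\{s\ge s_0\}$.

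\emph{Conclusion.}
If $S$ is not memoryless up to a shift, we have shown that
\begin{equation}
r_0(w)<r(w)\qquad\text{for all }w>0 .
\label{eq:strict}
\end{equation}
Proposition~\ref{p:bounds} gives $C(\lambda)<C_{q,\Delta}(\lambda)$ for all $0<\lambda<\mu$.

The function $r_0$ is finite, nonnegative and concave, hence continuous on $(0,\infty)$. It tends to zero as $w\downarrow0$, by Lemma~\ref{l:cont}.ii, and it is $o(w)$ as $w\to\infty$, by its definition. So $r_0(w)/(m+w)$ attains its supremum at some $w^*>0$. With $\lambda^*=1/(m+w^*)$, Propositions~\ref{p:known} and~\ref{p:bounds} give
\begin{equation}
C\le\lambda^*r_0(w^*)<\lambda^*r(w^*)\le C_{q,\Delta}(\lambda^*)\le C_{q,\Delta}.
\label{eq:overall}
\end{equation}
This proves part i. \hfill$\square$

\subsection{Proof of Theorem~\ref{t:main}, part ii}
If $S$ is constant, the arrivals determine the departures, so feedback reveals nothing. Otherwise $S=S'+s_1$, where $s_1\ge0$ and $S'$ is exponential, or geometric on $\{1,2,\dots\}$. Mark with a prime the quantities that refer to $S'$.

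Given a code without feedback for $S'$, use the arrival times $a_i=a_i'+(i-1)s_1$. By induction, $d_i=d_i'+is_1$. This yields a code for $S$ with the same size, error probability and idle times. For $1/\lambda=1/\lambda'+s_1$, it follows that
\[
\frac{C(\lambda)}\lambda\ge\frac{C'(\lambda')}{\lambda'}=\frac{C'_{\mathrm F}(\lambda')}{\lambda'}=\frac{C_{\mathrm F}(\lambda)}\lambda .
\]
The first equality is Proposition~\ref{p:known}.ii. The second follows from~\eqref{eq:CF}, since entropy is translation invariant. Taking suprema over $\lambda$ gives $C=C_{\mathrm F}$. \hfill$\square$

\subsection{Proof of Corollary~\ref{c:weak}}
For admissible service times, combine Theorem~\ref{t:main} with Proposition~\ref{p:known}.iii. It remains to treat a discrete service time $S'$ that may equal zero. The variable $S=S'+1$ is admissible and not memoryless up to a shift, so~\eqref{eq:strict} holds for it.

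As in the preceding proof, a code without feedback for $S'$ yields one for $S$ with the same size, error probability and idle times. Conversely, given a weak feedback code for $S$, put
\[
a_i'=\max\{a_i-(i-1),\,b'_{i-1}\},\qquad b_0'=0 .
\]
By induction, $b_i'=b_i-(i-1)$ and $d_i'=d_i-i$. So this is a weak feedback code for $S'$, again with the same size, error probability and idle times. With $w=1/\lambda'-\E[S']$, we obtain
\[
C'(\lambda')\le\lambda'r_0(w)<\lambda'r(w)\le C'_{\mathrm{WF}}(\lambda').
\]
The argument leading to~\eqref{eq:overall}, with $\E[S']>0$ in place of $m$, gives $C'<C'_{\mathrm{WF}}$. \hfill$\square$

\section{Concluding remarks}
\label{s:conclusion}
For an admissible service time there are only two possibilities. Either full feedback is useless at every output rate, or $(q,\Delta)$-feedback helps at every output rate for all finite $q$ and $\Delta$. The first occurs exactly when service is memoryless up to a shift.

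Our proof is by contradiction and acts on exponentially rare events, so it gives no useful estimate of the gain. The behaviour of $C_{q,\Delta}-C$ as $q$ or $\Delta$ grows remains to be determined. Also, for discrete service times with an atom at zero, we have proved a strict gain only for weak feedback and its stronger variants. There the estimate~\eqref{eq:ell} fails, and we do not know whether delayed feedback must help.

\end{document}
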